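\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bT}{\bar{\Theta}}
\newcommand{\bs}{\bar{\sigma}}

\begin{document}

\title{On the mixing time of the SAGA-LD algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SAGA-LD is a Langevin sampler with step size $\eta$ that keeps a table of $N$ past gradients.
R\'asonyi showed that it has a limiting law and asked for the rate of convergence.
For small $\eta$ we prove that the exponential rate in total variation is of order $\min\{\eta,1/N\}$
and that the mixing time is of order $N\log N+1/\eta$. The constants and the admissible step sizes
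do not depend on $N$, no convexity is needed, and the lower bounds hold under a mild non-degeneracy condition.
When $\eta\to0$ and $\eta N\log N\to\infty$ there is a cutoff at time $N\log N$, whose profile is Gumbel
in a wide range of parameters. We also obtain a law of large numbers with an error bound that is uniform in $N$.
\end{abstract}

\noindent\textbf{Keywords.} stochastic gradient Langevin dynamics, SAGA algorithm, coupling,
mixing time, cutoff, law of large numbers

\section{Introduction}\label{intro}

A density proportional to $\exp(-U)$ on $\mathbb{R}^d$ can be sampled approximately by discretizing
$$
d\mathcal{X}_t=-F(\mathcal{X}_t)\,dt+\sqrt2\,d\mathcal{W}_t,\qquad F=\nabla U,
$$
where $\mathcal{W}$ is a Brownian motion. In statistical applications $F=\frac1N\sum_{i=1}^NF_i$ with $N$ large.
Stochastic Gradient Langevin Dynamics (SGLD, \cite{teh}) evaluates one randomly chosen $F_i$ per step.
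SAGA-LD, introduced in \cite{dubey} on the model of \cite{defazio}, also stores the last computed value
of every $F_i$ and uses this table as a control variate.

Most work on SAGA-LD compares its output with the target law, up to an error caused by the step size $\eta$;
see \cite{dubey,chatterji,difan}, and \cite{lu} for a kinetic variant. Such bounds do not tell how fast
the algorithm reaches its own equilibrium. For SGLD, which has no table, that question is treated in \cite{li}.
For SAGA-LD the closest result is Theorem 2.4 of R\'asonyi \cite{rasonyi}. It states that, for Lipschitz $F_i$,
dissipative $F$ and small $\eta$, position and table converge jointly in total variation, and ergodic averages converge in $L^1$.
The rate obtained there is $O(1/\log n)$. The true rate and almost sure convergence of the averages are left open
in Remark 2.6 of that paper.

We settle both questions. The main difficulty is the dependence on $N$ and $\eta$.
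The coupling of \cite{rasonyi} requires $N+1$ consecutive lucky steps. These have probability less than $N^{-N}$,
so even a geometric bound derived from that event would be far from the truth.

Our coupling uses the fact that the table affects only the centered part of the increment of the position.
Two copies with equal positions and different tables can therefore be kept together with high probability,
provided that they are occasionally allowed to draw \emph{different} indices. With this freedom, a table entry on which the copies disagree
produces, on average, only about $\sqrt\eta$ further disagreements.

The other ingredients are known. Separated positions are brought together by reflection coupling \cite{lindvall},
with a concave distance that jumps at zero, as in \cite{eberle}. We take a geometric mean of this distance and a
Lyapunov function, following \cite{hms}, and we use a weighted-norm contraction in the spirit of \cite{hm}.
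Counting disagreements is familiar from Glauber dynamics \cite{lp}. That a centered perturbation of a Gaussian law
has only a second-order effect has been used to bound the bias of stochastic gradient samplers; see \cite{paulin} and its references.

Section \ref{results} states the results and Section \ref{coupling} proves them.
Section \ref{gauss} contains two auxiliary lemmas on Gaussian laws.

\section{Definitions and results}\label{results}

Let $\xi_n$, $n\geq1$, be standard Gaussian vectors in $\mathbb{R}^d$, let $S_n$, $n\geq0$, be uniform on
$\mathcal{N}:=\{1,\ldots,N\}$, and let $X_0$ be an $\mathbb{R}^d$-valued random variable. All these are independent.
SAGA-LD starts from $G_0^i:=F_i(X_0)$, $i\in\mathcal{N}$, and evolves by
\begin{align}
X_{n+1}&=X_n-\frac{\eta}{N}\sum_{i=1}^NG_n^i-\eta\big(F_{S_n}(X_n)-G_n^{S_n}\big)+\sqrt{2\eta}\,\xi_{n+1},\label{state}\\
G_{n+1}^i&=1_{\{S_n\neq i\}}G_n^i+1_{\{S_n=i\}}F_i(X_n).\label{table}
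\end{align}
Thus $Z_n:=(X_n,G_n)$ is a Markov chain on $\mathbb{R}^{(N+1)d}$. We write $F:=\frac1N\sum_iF_i$, which need not be a gradient, and
$$
L:=N+1/\eta .
$$

\begin{assumption}\label{dissip}
For some $c_1>0$ and $0<c_2\leq1$, we have $\langle F(x),x\rangle\geq c_2|x|^2-c_1$ for all $x$.
\end{assumption}

\begin{assumption}\label{lip}
The $F_i:\mathbb{R}^d\to\mathbb{R}^d$ are measurable and, for some $M\geq1$ and all $i,x,y$,
$$
|F_i(0)|\leq M,\qquad |F_i(x)-F_i(y)|\leq M(1+|x-y|).
$$
\end{assumption}

Assumption \ref{dissip} is that of \cite{rasonyi}. Assumption \ref{lip} is weaker than the Lipschitz condition
used there, since it allows bounded jumps. We use the normalization $d_{TV}(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$.

Fix any $\gamma\in(0,1/2)$. Throughout the paper, $\eta_0,c,C$ are positive constants that
\emph{depend only on $\gamma,d,c_1,c_2,M$}. In particular, they depend neither on $N$ nor on $\eta$.

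\begin{theorem}\label{main}
Let Assumptions \ref{dissip} and \ref{lip} hold. There are $\eta_0,c,C$ such that, for all $N\geq1$ and $0<\eta\leq\eta_0$,
the chain $Z$ has a unique invariant probability $\mu_*$ and, for all $n\geq0$,
\begin{equation}\label{rate}
d_{TV}(\mathrm{Law}(Z_n),\mu_*)\leq C\,(1+E|X_0|)\exp\left(-c\,\frac{n-(1+\eta^\gamma)N\log N}{N+1/\eta}\right).
\end{equation}
For every $X_0$ and every $\mu_*$-integrable $\phi:\mathbb{R}^{(N+1)d}\to\mathbb{R}$,
\begin{equation}\label{lln}
\frac{\phi(Z_1)+\ldots+\phi(Z_n)}{n}\to\int\phi\,d\mu_*\quad\mbox{almost surely}.
\end{equation}
If $E|X_0|^2<\infty$ and $\phi$ has at most linear growth, then \eqref{lln} also holds in $L^1$.
\end{theorem}

The next theorem shows that \eqref{rate} is sharp. For $X_0=x$ put
$$
d_n(x):=d_{TV}(\mathrm{Law}(Z_n),\mu_*),\qquad t_{\rm mix}(x,\delta):=\min\{n:\ d_n(x)\leq\delta\}.
$$
A constant $F_i$ never needs to be refreshed, so lower bounds require some non-degeneracy.
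The following condition holds if each $F_i$ is injective, or real analytic and non-constant.

\begin{assumption}\label{nondeg}
All level sets of all the $F_i$ have Lebesgue measure zero.
\end{assumption}

\begin{theorem}\label{sharp}
Let Assumptions \ref{dissip}, \ref{lip} and \ref{nondeg} hold and let $\eta\leq\eta_0$.
\begin{enumerate}
\item[(i)] For all $n$, $\ \sup_x d_n(x)/(1+|x|)\geq c\exp\big(-Cn/(N+1/\eta)\big)$.
\item[(ii)] If $|x|\leq M$, then $c(N\log N+1/\eta)\leq t_{\rm mix}(x,1/4)\leq C(N\log N+1/\eta)$.
\end{enumerate}
Consider next a sequence of such models with the same $d,c_1,c_2,M$, with starting points $|x|\leq M$ and with $\eta\to0$.
\begin{enumerate}
\item[(iii)] If $\eta N\log N\to\infty$, then $t_{\rm mix}(x,\delta)/(N\log N)\to1$ for every $\delta\in(0,1)$.
\item[(iv)] If $\eta N\to\infty$ and $\eta^\gamma\log N\to0$, then for every $t\in\mathbb{R}$,
$$
d_{\lfloor N\log N+tN\rfloor}(x)\to1-\exp(-e^{-t}).
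$$
\end{enumerate}
\end{theorem}

Since $M$ may be enlarged, the condition $|x|\leq M$ covers any fixed bounded set of starting points.
Let $\upsilon_*$ be the $X$-marginal of $\mu_*$. Averages of the position do not have to wait until the table has mixed.

\begin{theorem}\label{averages}
Let Assumptions \ref{dissip} and \ref{lip} hold, let $\eta\leq\eta_0$ and let $X_0=x$ with $|x|\leq M$.
For every measurable $\phi:\mathbb{R}^d\to\mathbb{R}$ with $|\phi(y)|\leq1+|y|^2$ and all $n\geq1$,
\begin{equation}\label{mse}
E\left[\left|\frac1n\sum_{k=1}^n\phi(X_k)-\int\phi\,d\upsilon_*\right|^2\right]^{1/2}
\leq\frac{C}{\sqrt{\eta n}}+C\eta^\gamma\min\left\{1,\frac Nn\right\}.
\end{equation}
\end{theorem}

\begin{remark}{\rm
The first term in \eqref{mse} has the same order as for the full-gradient Euler scheme, as the example $N=d=1$,
$F(x)=\phi(x)=x$ shows. The second term accounts for the initial table. It is at most $C\eta^\gamma$, however large $N$ is,
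and it vanishes as $n\to\infty$. Our results concern $\mu_*$ and $\upsilon_*$. For comparisons with the
target law we refer to the papers cited in Section \ref{intro}.}
\end{remark}

\begin{remark}{\rm
Two limitations should be noted. First, our constants can depend exponentially on $d,c_1,1/c_2,M$.
Our $\eta_0$ is smaller than the explicit threshold $c_2/(8M^2)$ in the proofs of \cite{rasonyi}, and we make no claim about
the step sizes in between. Second, for fixed $\eta$ and $N\to\infty$, we only locate the limit points of
$t_{\rm mix}/(N\log N)$ in $[1,1+\eta^\gamma]$. We do not know whether there is a cutoff in that regime.}
\end{remark}

\section{Coupling construction}\label{coupling}

Assumptions \ref{dissip} and \ref{lip} hold throughout. The values of $c,C$ may change from line to line,
and $\eta_0\leq1$ is decreased finitely many times without comment. Note that $L\geq1/\eta_0$ is then as large as we wish.
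The theorems get stronger as $\gamma$ grows, so we assume $\gamma\geq1/4$. Fix an even integer $p$ with
$1/2-2/p>\gamma$, so that $p\geq10$, and put
$$
\theta:=1-2/p,\qquad R:=\eta^{-1/p},\qquad\varepsilon:=\eta^{\theta/2}R,\qquad\ell:=48p,\qquad q:=p\ell.
$$
Then $\varepsilon/\eta^\gamma\to0$ as $\eta\to0$, and $\eta^\gamma R\leq\eta^{1/8}$.

We allow arbitrary initial states $z=(x,g)$ and denote the transition kernel by $Q$. With
$$
\zeta_s(z):=F_s(x)-g^s-\frac1N\sum_{i=1}^N(F_i(x)-g^i),\qquad\mbox{so that}\quad\sum_{s=1}^N\zeta_s(z)=0,
$$
equation \eqref{state} reads
\begin{equation}\label{centered}
X_{n+1}=X_n-\eta F(X_n)-\eta\zeta_{S_n}(Z_n)+\sqrt{2\eta}\,\xi_{n+1}.
\end{equation}

\subsection{Moment estimates}

Define
$$
V_j(x):=1+|x|^j,\qquad m_j(g):=\frac1N\sum_{s=1}^NV_j(g^s),\qquad\Theta_j(z):=V_j(x)+m_j(g).
$$
We have $\Theta_i\leq2\Theta_j$ for $i\leq j$ and, by Jensen's inequality, $\Theta_i\Theta_j\leq C\Theta_{i+j}$.
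Also, $|F_s(x)|\leq2M(1+|x|)$.

\begin{lemma}\label{moments}
There is a constant $C_0\geq1$ such that, for all even $2\leq j\leq2q$, we have $V_j(F_s(x))\leq C_0V_j(x)$ and
\begin{equation}\label{drift}
QV_j\leq(1-c_2\eta)V_j+C_0\eta+C_0\eta^2m_j,\qquad Qm_j\leq\Big(1-\frac1N\Big)m_j+\frac{C_0}NV_j.
\end{equation}
Moreover, for all $n\geq0$,
\begin{equation}\label{mom}
Q^n\Theta_j\leq C\big(1+e^{-cn/L}\Theta_j\big).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $V_j(F_s(x))$ and $Qm_j$ follow from linear growth and \eqref{table}.
The increment $v:=X_1-x$ has mean $-\eta F(x)$, and $E|v|^i\leq C(\eta+\eta^2\Theta_i(z))$ for $i=2,j$. From
$$
|x+v|^j\leq|x|^j+j|x|^{j-2}\langle x,v\rangle+C\big(|x|^{j-2}|v|^2+|v|^j\big)
$$
and Assumption \ref{dissip} we get
$$
E|X_1|^j\leq(1-2c_2\eta)|x|^j+C\eta(1+|x|^{j-2})+C\eta^2\Theta_j(z).
$$
Young's inequality now gives \eqref{drift} for small $\eta$.

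Let $s_n:=\max\{Q^nV_j(z),\,Q^nm_j(z)/(2C_0)\}$ and $K:=2C_0/c_2$. If $2C_0^2\eta\leq c_2/2$, then \eqref{drift} yields
$$
s_{n+1}\leq\max\big\{(1-c_2\eta/2)s_n+C_0\eta,\ (1-1/(2N))s_n\big\}.
$$
Hence $(s_{n+1}-K)_+\leq(1-c_2/(2L))(s_n-K)_+$, which proves \eqref{mom}.
\end{proof}

The coupling will contract as long as the moments along the path stay below $R$.
When $N$ is very large, we can only ask this of the position in a time-averaged sense. We therefore define
$$
\sigma:=\begin{cases}
\inf\{n\geq0:\ \Theta_p(Z_n)>R\},&N\leq\eta^{-4},\\[2pt]
\inf\big\{n\geq0:\ m_p(G_n)>R\ \mbox{ or }\ \sum_{k=0}^n\Theta_p(Z_k)>R(n+N)\big\},&N>\eta^{-4},
\end{cases}
$$
and $\chi(z):=P_z(\sigma\leq L^2)$.

\begin{lemma}\label{exit}
For all $z=(x,g)$ and $n\geq0$,
$$
Q^n\chi(z)\leq1_{\{e^{-cn/L}m_p(g)>R^{1/4}\}}+CL^{-10}\Theta_q(z).
$$
\end{lemma}

\begin{proof}
If $N\leq\eta^{-4}$, then $R^{-\ell}=\eta^{48}\leq CL^{-12}$. Markov's inequality and \eqref{mom} give
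$P_z(\Theta_p(Z_k)>R)\leq CL^{-12}\Theta_q(z)$ for every $k$. It remains to sum over $n\leq k\leq n+L^2$.

Let $N>\eta^{-4}$, so that $N\leq L\leq2N$. Put $W:=V_p/\eta+c_2Nm_p/(2C_0)$ and note that $W\leq N\Theta_p$. By \eqref{drift},
$$
QW\leq W-c\Theta_p+C_0\leq(1-c/N)W+C_0.
$$
In terms of the martingale differences $\Delta_k:=W(Z_k)-QW(Z_{k-1})$, this gives
\begin{align*}
W(Z_n)&\leq(1-c/N)^nW(z)+CN+\sum_{k=1}^n(1-c/N)^{n-k}\Delta_k,\\
c\sum_{k=0}^n\Theta_p(Z_k)&\leq W(z)+C_0(n+1)+\sum_{k=1}^{n+1}\Delta_k.
\end{align*}
Only one table entry changes in a step, so
$$
|W(Z_{k+1})-W(Z_k)|\leq C\eta^{-1}\big(V_p(X_{k+1})+V_p(X_k)+V_p(G_k^{S_k})\big).
$$
By \eqref{mom}, $\|\Delta_k\|_\ell\leq C\eta^{-1}\Theta_q(z)^{1/\ell}$, where $\|\cdot\|_\ell$ is the $L^\ell(P_z)$-norm.
We use Burkholder's inequality \cite{burkholder} in the form
$\|\sum_ka_k\Delta_k\|_\ell\leq C(\sum_ka_k^2\|\Delta_k\|_\ell^2)^{1/2}$, for deterministic $a_k$.
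Dividing the two bounds above by $N$ and $n+N$, respectively, we obtain
$$
m_p(G_n)\leq C+e^{-cn/L}m_p(g)+\mathcal{E}_n,\qquad
\frac1{n+N}\sum_{k=0}^n\Theta_p(Z_k)\leq Cm_p(g)+\mathcal{E}_n'.
$$
Here $\mathcal{E}_n,\mathcal{E}_n'$ collect the martingale terms and the term $V_p(x)/\eta$ of $W(z)$, and
$$
\|\mathcal{E}_n\|_\ell+\|\mathcal{E}_n'\|_\ell\leq\frac{C\Theta_q(z)^{1/\ell}}{\eta\sqrt N}\leq CN^{-1/4}\Theta_q(z)^{1/\ell}.
$$
Each of them exceeds $1$ with probability at most $CL^{-12}\Theta_q(z)$. As $R$ is large, it follows that
\begin{align*}
\chi(z)&\leq1_{\{m_p(g)>R^{1/2}\}}+CL^{-10}\Theta_q(z),\\
P_z(m_p(G_n)>R^{1/2})&\leq1_{\{e^{-cn/L}m_p(g)>R^{1/4}\}}+CL^{-12}\Theta_q(z).
\end{align*}
Apply $Q^n$ to the first inequality, and then use the second one and \eqref{mom}.
\end{proof}

\subsection{Coupling with different indices}

We first give the heuristic behind the construction. Suppose that two copies have the same position but disagree in one table entry.
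If both always draw the same index, the use of this entry separates the positions by a distance of order $\eta$.
Under reflection coupling, they then stay apart for $1/\eta$ steps with probability of order $\eta$, and each of these steps spoils an entry.
One disagreement thus has a mean number of descendants of order one, which is not enough for contraction.
Under the coupling below, an entry leads to a mismatch of indices with probability about $\sqrt\eta$, which spoils at most two entries.
It leads to a separation with probability about $\eta$, and this lasts about $\eta^{-1/2}$ steps on average.
Claims \ref{apart} and \ref{together} make this precise.

The coupled chain has states $(z,z',B)$. Here $z=(x,g)$, $z'=(x',g')$, and $B\subset\mathcal{N}$ is a set of
\emph{marked} indices such that $g^s=g'^s$ for all $s\notin B$. One step, with indices $S,S'$, is defined as follows.
\begin{itemize}
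\item If $x\neq x'$, draw $S=S'$ uniformly. Given $S$, couple the two Gaussian laws prescribed by \eqref{centered}
by the reflection coupling of Section \ref{gauss}.
\item If $x=x'$, take $(S,Y),(S',Y')$ from Lemma \ref{mixture} with
$b_s:=-\sqrt{\eta/2}\,\zeta_s(z)$ and $b_s':=-\sqrt{\eta/2}\,\zeta_s(z')$. Put
$$
X_1:=x-\eta F(x)+\sqrt{2\eta}\,Y,\qquad X_1':=x-\eta F(x)+\sqrt{2\eta}\,Y'.
$$
\item Update each table by \eqref{table} with its own index. Put $B_1:=B\setminus\{S\}$ if $x=x'$ and $S=S'$.
Otherwise put $B_1:=B\cup\{S,S'\}$.
\end{itemize}
The new tables agree outside $B_1$. Iterating, we get a Markov chain $(Z_n,Z_n',B_n)$. Let $\mathcal{H}_n$ be its history up to time $n$,
including the indices already used. Both $Z$ and $Z'$, with their own indices, are copies of SAGA-LD in this filtration.
Let $\bs$ be the minimum of the times $\sigma$ of the two copies. Define
$$
H:=\sum_{s\in B}\big(V_2(g^s)+V_2(g'^s)\big),\qquad w:=1_{\{x\neq x'\}}\big(V_2(x)+V_2(x')\big),
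$$
and $\bT_j:=\Theta_j(z)+\Theta_j(z')$. The values of such functions at time $n$ are written $H_n$, $w_n$, $\bT_j(n)$.
Without a time index they refer to the initial state, which is deterministic unless stated otherwise.

\begin{claim}\label{apart}
There are a constant $c_3\in(0,1]$ and a function $u=u(x,x')$ with
\begin{equation}\label{ubound}
1_{\{x\neq x'\}}\leq u\leq C\eta^{-1}\min\{1,\sqrt\eta+|x-x'|\}^\theta\,w
\end{equation}
such that, whenever $x\neq x'$ and $m_p(g),m_p(g')\leq R$,
$$
E[u_1]\leq(1-c_3\eta)u-(C_0+1)w,\qquad E[H_1]\leq(1-1/N)H+C_0w.
$$
\end{claim}

\begin{proof}
The term of $H$ with index $S$, if there is one, is removed, and a term of size at most $C_0w$ is added. This gives the bound on $E[H_1]$.

Put $r:=|x-x'|$ and $\bar V:=V_p(x)+V_p(x')$. By \eqref{drift} and $\eta R\leq1$,
\begin{equation}\label{vbar}
E[\bar V_1]\leq(1-c_2\eta)\bar V+4C_0\eta.
\end{equation}
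Choose a constant $r_*\geq1$ such that $r>r_*$ implies $\bar V\geq8C_0/c_2$. With $p_0$ from Lemma \ref{mirror}, set
$M_1:=M(1+r_*)+1$, $\kappa:=M_1/p_0$ and
$$
f(y):=1-e^{-\kappa y},\qquad a:=\sqrt\eta\,1_{\{r>0\}}+f(\min\{r,r_*\})\leq2.
$$
We first show that, for a constant $c_4>0$,
\begin{equation}\label{adrift}
E[a_1]\leq a-c_4\eta\quad\mbox{if }0<r\leq r_*.
\end{equation}
Let $\hat r$ be the distance between the two conditional means given $S$. The vector $\zeta_S(z)-\zeta_S(z')$ is the centered version
of $F_S(x)-F_S(x')-g^S+g'^S$, so its second moment is at most $CR$. Hence
$$
E[\hat r^2]\leq\big(r+\eta M(1+r_*)\big)^2+C\eta^2R.
$$
If $r\geq\sqrt\eta$, this gives $E[\hat r]\leq r+\eta M(1+r_*)+C\eta^{3/2}R\leq r+\eta M_1$.
Lemma \ref{mirror}(ii) and the concavity of $f$ then yield
$$
E[f(r_1)]\leq f(r)+\kappa\eta e^{-\kappa r}\big(M_1-4p_0\kappa e^{-\kappa(\eta M_1+\sqrt\eta)}\big)
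\leq f(r)-\kappa M_1e^{-\kappa r_*}\eta.
$$
If $r<\sqrt\eta$, then $E[\hat r]\leq r+C\eta\sqrt R\leq2\sqrt\eta$. Parts (i) and (iii) of Lemma \ref{mirror} give
$$
E[a_1]\leq(1-p_0)\sqrt\eta+f(r)+C\eta\sqrt R\leq a-\eta.
$$
This proves \eqref{adrift}.

Now let $K:=32C_0/c_4$ and $\rho:=a^\theta(K+\bar V)^{1-\theta}$. Since $1-\theta=2/p$, we have
$cw\leq(K+\bar V)^{1-\theta}\leq Cw$ for $x\neq x'$. By H\"older's inequality,
$$
E[\rho_1]\leq E[a_1]^\theta\big(K+E[\bar V_1]\big)^{1-\theta}.
$$
For $0<r\leq r_*$, we use \eqref{vbar}, \eqref{adrift} and the inequality of weighted means to get
$$
E[\rho_1]\leq\rho\Big(1-\frac{\theta c_4\eta}{a}+\frac{4C_0\eta}K\Big)\leq\rho-\frac{c_4\eta}{4}\,\frac\rho a\leq\rho-c\eta w.
$$
For $r>r_*$ we have $a_1\leq a$, $a\geq c$ and $K+E[\bar V_1]\leq(1-c\eta)(K+\bar V)$. So again
$E[\rho_1]\leq\rho-c\eta w$. As $\rho\leq Cw$, in both cases $E[\rho_1]\leq(1-c_3\eta)\rho-c\eta w/2$ for a suitable $c_3$.
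Take $u:=A\rho/\eta$ with a large constant $A\geq1$. The bounds \eqref{ubound} follow from
$\sqrt\eta\leq a\leq C\min\{1,\sqrt\eta+r\}$ for $r>0$.
\end{proof}

The next claim is the key estimate. Both error terms are proportional to $H/N$ and carry a positive power of $\eta$.

\begin{claim}\label{together}
If $x=x'$, then
$$
E[H_1]\leq\Big(1-\frac1N\Big)H+C\sqrt\eta\,\bT_2\frac HN,\qquad E[u_1]\leq C\eta^{\theta/2}\,\bT_4\frac HN.
$$
\end{claim}

\begin{proof}
We have
$$
b_s-b_s'=\sqrt{\eta/2}\,\Big(g^s-g'^s-\frac1N\sum_{i\in B}(g^i-g'^i)\Big),\qquad\sum_{i\in B}|g^i-g'^i|\leq H.
$$
Therefore
\begin{equation}\label{bdiff}
\sum_{s=1}^N|b_s-b_s'|\leq2\sqrt\eta\,H,\qquad|b_s-b_s'|\leq\sqrt\eta\,H/N\quad\mbox{for }s\notin B.
\end{equation}
The update rules show that
\begin{align*}
H_1\leq{}&H-1_{\{S\in B\}}V_2(g^S)-1_{\{S'\in B\}}V_2(g'^{S'})\\
&+1_{\{S\neq S'\}}\Big(2C_0V_2(x)+1_{\{S\notin B\}}V_2(g^S)+1_{\{S'\notin B\}}V_2(g^{S'})\Big).
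\end{align*}
Since $S$ and $S'$ are both uniform, the first line has expectation $(1-1/N)H$. By \eqref{index} and \eqref{bdiff},
the second line has expectation at most $C\sqrt\eta\,(V_2(x)+m_2(g))H/N$. This proves the first inequality.

Put $J:=1+|Y|+|Y'|$. Then $|X_1-X_1'|\leq\sqrt{2\eta}\,J$ and $w_1\leq C(V_2(x)+\eta J^2)1_{\{Y\neq Y'\}}$. By \eqref{ubound},
$$
u_1\leq\frac C\eta\min\{1,\eta^{\theta/2}J\}\big(V_2(x)+\eta J^2\big)1_{\{Y\neq Y'\}}
\leq C\eta^{\theta/2-1}V_2(x)J^21_{\{Y\neq Y'\}}.
$$
It thus suffices to prove that $E[J^21_{\{Y\neq Y'\}}]\leq C\eta\bT_2H/N$. We apply \eqref{position}.
With $h_s:=V_2(g^s)+V_2(g'^s)$ and $\omega_s:=|b_s|+|b_s'|$, we have
$$
\omega_s^2\leq C\eta(\bT_2+h_s),\qquad\omega_s+\omega_s^2\leq C\sqrt\eta\,(\bT_2+h_s).
$$
The first bound gives $\sum_{s\in B}\omega_s^2\leq C\eta\bT_2H$. The second bound and \eqref{bdiff} give
$$
\sum_{s\notin B}|b_s-b_s'|(\omega_s+\omega_s^2)\leq C\eta\frac HN\sum_{s=1}^N(\bT_2+h_s)\leq C\eta\bT_2H.
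$$
Inserting these two sums into \eqref{position} completes the proof.
\end{proof}

Define
$$
D:=H+u,\qquad\lambda_1:=\frac1{(1+\eta^\gamma)N},\qquad\lambda:=\min\{\lambda_1,c_3\eta\}.
$$
Note that $1_{\{z\neq z'\}}\leq D\leq CL\bT_2$.

\begin{lemma}\label{super}
For every initial state $(z,z',B)$ and all $n\geq0$,
\begin{align}
E[D_n1_{\{n\leq\bs\}}]&\leq e^{C\varepsilon-\lambda n}D_0,\label{decay}\\
\sum_{k<n}E[w_k1_{\{k<\bs\}}]&\leq Cu_0+C\eta^\gamma\min\{H_0,\,n\bT_q\}.\label{occupation}
\end{align}
\end{lemma}

\begin{proof}
For $\alpha\in\{1,\eta^\gamma\}$ let $D^{(\alpha)}:=\alpha H+u$. For $k<\bs$, Claims \ref{apart} and \ref{together} give
\begin{equation}\label{onestep}
E[D^{(\alpha)}_{k+1}|\mathcal{H}_k]\leq
\begin{cases}
\big(1-\min\{1/N,c_3\eta\}\big)D_k^{(\alpha)}-w_k,&X_k\neq X_k',\\[2pt]
e^{y_k}D_k^{(\alpha)},&X_k=X_k',
\end{cases}
\end{equation}
where $y_k:=\big(C\eta^{\theta/2}\bT_p(k)/\alpha-1\big)/N$.

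Let $N\leq\eta^{-4}$. Then $y_k\leq(C\varepsilon/\alpha-1)/N$ for $k<\bs$. Since $\varepsilon/\eta^\gamma$ is small, we have
$y_k\leq-\lambda_1$ for $\alpha=1$, and $y_k\leq0$ for $\alpha=\eta^\gamma$. The first choice gives \eqref{decay}.
The second bounds the left side of \eqref{occupation} by $u_0+\eta^\gamma H_0$.

Let $N>\eta^{-4}$. Then $1/N\leq c_3\eta$, so both lines of \eqref{onestep} are at most $e^{y_k}D_k^{(\alpha)}-w_k$.
With the predictable weights $\Gamma_n:=\exp(-\sum_{k<n}y_k)$, the process
$$
\Gamma_nD_n^{(\alpha)}+\sum_{k<n}\Gamma_{k+1}w_k,
$$
stopped at $\bs$, is a non-negative supermartingale. By the definition of $\sigma$,
$$
\log\Gamma_n\geq\frac nN-\frac{C\varepsilon}\alpha\Big(\frac nN+1\Big)\quad\mbox{for }n\leq\bs.
$$
For $\alpha=1$ this is at least $\lambda_1n-C\varepsilon$, which gives \eqref{decay}. For $\alpha=\eta^\gamma$ it is at least $-1$,
so the left side of \eqref{occupation} is at most $e(u_0+\eta^\gamma H_0)$.

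Finally, for any $N$ and $k<\bs$, the two claims and $H/N\leq\bT_2$ give
$$
E[u_{k+1}|\mathcal{H}_k]\leq u_k-w_k+C\eta^{\theta/2}\bT_6(k).
$$
Summing and using \eqref{mom} bounds the left side of \eqref{occupation} by $u_0+C\eta^\gamma n\bT_q$.
\end{proof}

When $\eta N$ is small, \eqref{decay} alone would lose a factor $\log(1/\eta)$ in the mixing time. The following proposition avoids this loss.

\begin{proposition}\label{heart}
For every initial state $(z,z',B)$ and all $n\geq m\geq0$,
$$
P(Z_n\neq Z_n',\ n<\bs)\leq C\bT_2\big(e^{-c_3\eta m}+Le^{-\lambda_1(n-m)}+L^{-1/8}\big).
$$
\end{proposition}

\begin{proof}
If $\lambda=\lambda_1$, this follows from \eqref{decay}. Otherwise $N\leq L\leq C/\eta\leq\eta^{-4}$.
In particular, $\bs$ is then a hitting time for the coupled chain.

Let $\tau:=\inf\{k:X_k=X_k'\}$. For $k<\min\{\tau,\bs\}$, Claim \ref{apart} and $w_k\geq2$ give
$E[u_{k+1}+1/\eta\,|\,\mathcal{H}_k]\leq(1-c_3\eta)(u_k+1/\eta)$. Hence
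\begin{equation}\label{meet}
P(\min\{\tau,\bs\}>m)\leq e^{-c_3\eta m}(\eta u_0+1)\leq C\bT_2e^{-c_3\eta m}.
\end{equation}

For $k\leq n$ put $\Phi_k:=\min\{1,e^{-\lambda_1(n-k)}D_k\}1_{\{k<\bs\}}$. Let $k<\min\{n,\bs\}$.
The previous proof shows that $E[D_{k+1}|\mathcal{H}_k]$ is at most $e^{-\lambda_1}D_k$ if $X_k=X_k'$, and at most $D_k$ otherwise.
By Jensen's inequality, $E[\Phi_{k+1}|\mathcal{H}_k]$ is at most $\Phi_k$ in the first case, and at most
$e^{\lambda_1}\Phi_k\leq\Phi_k+w_k/N$ in the second. Consequently, on $A:=\{\tau\leq m,\ \tau<\bs\}$,
$$
E[\Phi_n|\mathcal{H}_\tau]\leq e^{-\lambda_1(n-m)}D_\tau+\frac1NE\Big[\sum_{\tau\leq k<\bs}w_k\,\Big|\,\mathcal{H}_\tau\Big].
$$
On $A$ we have $u_\tau=0$ and $H_\tau\leq CNR$. By the strong Markov property and \eqref{occupation}, the last term is at most
$C\eta^\gamma R\leq CL^{-1/8}$. Optional stopping gives $E[D_\tau1_A]\leq D_0\leq CL\bT_2$.
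Since $\Phi_n=1$ on $\{Z_n\neq Z_n',\ n<\bs\}$, these bounds and \eqref{meet} prove the proposition.
\end{proof}

\subsection{Final steps}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n_*:=\lceil(1+\eta^\gamma)N\log N\rceil$. We claim that, for all $z,z'$ and $m\geq0$,
\begin{equation}\label{short}
d_{TV}(\delta_zQ^{n_*+3m},\delta_{z'}Q^{n_*+3m})\leq C\bT_q\big(e^{-cm/L}+L^{-1/8}\big).
\end{equation}
This is trivial for $m<L$. Let $L\leq m\leq L^2/4$. Then $n_*+2m\leq L^2$ and
$$
Le^{-\lambda_1(n_*+m)}\leq\frac LNe^{-m/(2N)}\leq\frac LNe^{-L/(4N)}e^{-m/(4L)}\leq4e^{-m/(4L)}.
$$
Run the two chains independently for $m$ steps. Then run the coupling, with all indices marked, for $n_*+2m$ steps.
By Lemma \ref{exit}, the time $\bs$ of the second stage is at most $L^2$ with probability at most $C\bT_q(e^{-cm/L}+L^{-10})$.
Proposition \ref{heart}, \eqref{mom} and $\eta\geq1/L$ now give \eqref{short}.
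For $m>L^2/4$, use the case $m=\lfloor L^2/4\rfloor$ and the fact that the left side is non-increasing in $m$.

For a signed measure $\nu$ put $\|\nu\|:=\int\Theta_q\,d|\nu|$. By \eqref{mom},
\begin{equation}\label{weighted}
\|\nu Q^m\|\leq C\int d|\nu|+Ce^{-cm/L}\|\nu\|\leq C\|\nu\|.
\end{equation}
Choose $m\leq CL\log L$ such that $e^{-cm/L}\leq L^{-1/8}$ in both \eqref{short} and \eqref{weighted}.
Let $n_1:=n_*+4m\leq CL\log L$. Applying \eqref{weighted} to $(\delta_z-\delta_{z'})Q^{n_*+3m}$ gives
$$
\|(\delta_z-\delta_{z'})Q^{n_1}\|\leq CL^{-1/8}\bT_q\leq L^{-1/16}\big(\Theta_q(z)+\Theta_q(z')\big).
$$
If $\nu$ has total mass zero, integrating over $z$ and $z'$ with respect to its normalized positive and negative parts
yields $\|\nu Q^{n_1}\|\leq L^{-1/16}\|\nu\|$. So $Q^{n_1}$ has a unique fixed point $\mu_*$ in the complete space of
probabilities with finite norm. As $\mu_*Q$ is also a fixed point, $\mu_*$ is invariant for $Q$.
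Letting $m\to\infty$ in \eqref{weighted} shows that $\|\mu_*\|\leq C$. Therefore
\begin{equation}\label{long}
\|\delta_zQ^n-\mu_*\|\leq CL^{-\lfloor n/n_1\rfloor/16}\Theta_q(z)\leq CLe^{-cn/L}\Theta_q(z).
\end{equation}
Since this holds for every $z$, there is no other invariant probability.

Integrate \eqref{short} over $z'$ with respect to $\mu_*$ and combine the result with \eqref{long}. Since
$$
\min\{L^{-1/8},Le^{-cm/L}\}\leq(L^{-1/8})^{8/9}(Le^{-cm/L})^{1/9}=e^{-cm/(9L)},
$$
the choice $m=\lfloor(n-n_*)/3\rfloor$ gives
$$
d_{TV}(\delta_zQ^n,\mu_*)\leq C\Theta_q(z)e^{-c(n-n_*)/L}.
$$
For $n<n_*$ this inequality is trivial. The left side is at most $1$, so the right side may be replaced by its $q$th root.
If $g^i=F_i(x)$ for all $i$, then $\Theta_q(z)^{1/q}\leq C(1+|x|)$. Integration over the law of $X_0$ proves \eqref{rate}.

Let $h(z)$ be the probability that the convergence in \eqref{lln} takes place when $Z_0=z$.
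The stationary chain is ergodic because $\mu_*$ is unique, so Birkhoff's theorem gives $\int h\,d\mu_*=1$.
The event in question is shift invariant, so $h(z)=Q^nh(z)$, and this tends to $1$ by \eqref{long}. This proves \eqref{lln}.
Under the additional hypotheses, \eqref{mom} shows that the averages are bounded in $L^2$, so they converge in $L^1$ too.
\end{proof}

We record a consequence of Lemma \ref{exit} for later use. Let $z=(x,g)$ with $|x|\leq M$ and $g^i=F_i(x)$.
Then $\Theta_{2q}(z)\leq C$ and $m_p(g)\leq R^{1/4}$, so
\begin{equation}\label{chismall}
\sup_nQ^n\chi(z)\leq CL^{-10},\qquad\int\chi\,d\mu_*=\lim_{n\to\infty}Q^n\chi(z)\leq CL^{-10}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $T_N:=\min\{n:\{S_0,\ldots,S_{n-1}\}=\mathcal{N}\}$. The coupon collector theorem of Erd\H{o}s and R\'enyi \cite{erdos} states that
\begin{equation}\label{coupon}
P(T_N>N\log N+tN)\to1-\exp(-e^{-t})\quad\mbox{as }N\to\infty,\quad t\in\mathbb{R}.
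\end{equation}
By \eqref{state}, $\upsilon_*$ is absolutely continuous. By \eqref{table}, under $\mu_*$ we have
$$
\mathrm{Law}(G^i)=(1-1/N)\,\mathrm{Law}(G^i)+\mathrm{Law}(F_i(X))/N.
$$
So $G^i$ has the law of $F_i(X)$, which has no atoms by Assumption \ref{nondeg}.
Thus the set of states with $g^i=F_i(x)$ for some $i$ is $\mu_*$-null. The chain started from $X_0=x$ stays in this set before time $T_N$. Hence
\begin{equation}\label{lower}
d_n(x)\geq P(T_N>n)\geq(1-1/N)^n.
\end{equation}

(i) For $N>1/\eta$, use \eqref{lower} with $x=0$. Let $N\leq1/\eta$, so that $\eta\leq2/L$.
By \eqref{centered}, $QV_2\geq1+|x-\eta F(x)|^2\geq(1-C\eta)V_2$. With $s:=(1-C\eta)^n$ we get
$E[V_2(X_n)]\geq sV_2(x)$, while $E[V_2(X_n)^2]\leq CV_2(x)^2$ by \eqref{mom}. The Paley--Zygmund and Markov inequalities give
$$
d_n(x)\geq P\big(V_2(X_n)\geq sV_2(x)/2\big)-\upsilon_*\big(V_2\geq sV_2(x)/2\big)\geq cs^2-\frac C{sV_2(x)}.
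$$
Choose $x$ with $V_2(x)=Ks^{-3}$, where $K$ is a large constant. Then $d_n(x)/(1+|x|)\geq cs^{7/2}\geq ce^{-Cn/L}$.

(ii) The upper bound follows from \eqref{rate}. By \eqref{coupon} and \eqref{lower}, $t_{\rm mix}(x,1/4)\geq N\log N$
once $N$ exceeds an absolute constant. It remains to show that $t_{\rm mix}(x,1/4)\geq c/\eta$.

For $\delta>0$ let $\psi(y):=(\delta^2+y^2)^{1/2}$. This convex function satisfies $|\psi'|\leq1$, $|\psi'''|\leq3/\delta^2$, and
$\psi''\geq1/(3\delta)$ on $[-\delta,\delta]$. Apply Taylor's formula to $\psi$ of the first coordinate of $X-x$, over one step of the stationary chain.
The increment of this coordinate has conditional mean at most $\eta|F(X)|$ in absolute value, conditional second moment at least $2\eta$,
and third absolute moment at most $C\eta^{3/2}$. Therefore
$$
0\geq-C\eta+\frac\eta{3\delta}\,\upsilon_*(\{y:|y-x|\leq\delta\})-\frac{C\eta^{3/2}}{\delta^2}.
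$$
Fixing a small $\delta$ and then a small $\eta_0$, we get $\upsilon_*(\{y:|y-x|\leq\delta\})\leq1/4$.
For the chain started from $X_0=x$, \eqref{centered} and \eqref{mom} give $E|X_n-x|^2\leq C(\eta^2n^2+\eta n)$.
So for $n\leq c/\eta$ we have $P(|X_n-x|\leq\delta)\geq3/4$, and hence $d_n(x)\geq1/2$.

(iii) Here $N\to\infty$ and $L=o(N\log N)$. The statement follows from \eqref{rate}, \eqref{coupon} and \eqref{lower}.

(iv) Let $n:=\lfloor N\log N+tN\rfloor$. In view of \eqref{coupon} and \eqref{lower}, we must show that $d_n(x)\leq P(T_N>n)+o(1)$.
Eventually $n\leq L^2$ and $\lambda=\lambda_1$. Run the coupling with $X_0=x$, $Z_0'\sim\mu_*$ and $B_0=\mathcal{N}$.
Then $E[H_0^2]\leq CN^2$ and $E[u_0]\leq C/\eta=o(N)$. By \eqref{chismall}, $P(\bs\leq n)\leq CL^{-10}$.
The entries that have never been overwritten have total weight
$$
H_n^\circ:=\sum_{s\notin\{S_0,\ldots,S_{n-1}\}}V_2(G_0^s)+\sum_{s\notin\{S_0',\ldots,S_{n-1}'\}}V_2(G_0'^s).
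$$
We have $H_n^\circ\leq H_0$ and $E[H_n^\circ]=(1-1/N)^nE[H_0]$.
An index loses its mark only when both copies draw it, so $H_n^\circ\leq H_n$.

Suppose that $T_N\leq n$ and $Z_n\neq Z_n'$. Then either $u_n\geq1$, or there is $s\in B_n$. In the latter case
$V_2(G_n^s)\geq1$ is counted in $H_n$ but not in $H_n^\circ$. In both cases $D_n-H_n^\circ\geq1$. Thus
$$
d_n(x)\leq P(T_N>n)+P(\bs\leq n)+E\big[(D_n-H_n^\circ)1_{\{n<\bs\}}\big].
$$
By \eqref{decay} and the Cauchy--Schwarz inequality, the last term is at most
$$
e^{C\varepsilon-\lambda_1n}\big(E[H_0]+E[u_0]\big)-(1-1/N)^nE[H_0]+CNL^{-5}.
$$
Since $\eta^\gamma\log N\to0$, both $Ne^{C\varepsilon-\lambda_1n}$ and $N(1-1/N)^n$ converge to $e^{-t}$.
So this expression tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{averages}]
By \eqref{mom}, the left side of \eqref{mse} is at most $C$, so we may assume $n\geq1/\eta$.
Put $\Psi_m(z):=\sum_{j=1}^mE_z[\phi(X_j)]$ and $\Lambda:=L^4\chi+\Theta_q$. For every state $(z,z',B)$ of the coupled chain,
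\begin{equation}\label{poisson}
|\Psi_m(z)-\Psi_m(z')|\leq C\Big(u+\eta^\gamma\min\{H,(m+1)\bT_q\}+\Lambda(z)+\Lambda(z')\Big).
\end{equation}
Indeed, by \eqref{long} the terms with $j>L^2$ contribute at most $CL^2e^{-cL}\bT_q\leq C\bT_q$.
For $j\leq L^2$ we use the coupling and $|\phi(X_j)-\phi(X_j')|\leq w_j$. The events $\{j<\bs\}$ are covered by \eqref{occupation}.
By the Cauchy--Schwarz inequality, the events $\{j\geq\bs\}$ contribute at most
$CL^2\big(\bT_q(\chi(z)+\chi(z'))\big)^{1/2}\leq C(\Lambda(z)+\Lambda(z'))$.

By \eqref{mom} and \eqref{chismall}, we have $\sup_kE[\Lambda(Z_k)^2]\leq C$ and $\int\Lambda\,d\mu_*\leq C$.
Write $\Sigma:=\sum_{k=1}^n\phi(X_k)$. Taking $B=\mathcal{N}$ in \eqref{poisson} and integrating over $z'$ with respect to $\mu_*$ gives
\begin{equation}\label{bias}
\Big|E[\Sigma]-n\int\phi\,d\upsilon_*\Big|\leq C/\eta+C\eta^\gamma\min\{N,n\}.
\end{equation}

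To bound the variance, cut $(0,n]$ into at most $2\eta n$ blocks $(t,t']$ with integer endpoints and length at most $\lceil1/\eta\rceil$.
Decompose $\Sigma$ into martingale increments along these blocks. By the Markov property, the contribution of $(t,t']$ to $\mathrm{Var}(\Sigma)$
is the expected conditional variance, given $Z_t$, of
$$
\Xi:=\sum_{t<k\leq t'}\phi(X_k)+\Psi_{n-t'}(Z_{t'}).
$$
This equals $E|\Xi-\Xi'|^2/2$, where $\Xi'$ is computed from a conditionally independent continuation $Z'$ of $Z_t$, with indices $S_k'$.
The tables $G_{t'},G'_{t'}$ agree outside $B:=\{S_k,S_k':t\leq k<t'\}$. Each of their entries was either present at time $t$ or written during the block.
For the state $(Z_{t'},Z'_{t'},B)$ we therefore have
$$
H\leq C\sum_{t\leq k<t'}\Big(V_2(X_k)+V_2(X_k')+V_2(G_t^{S_k})+V_2(G_t^{S_k'})\Big).
$$
By \eqref{mom}, $H$ has $L^2$-norm at most $C/\eta$. The same is true of $u(X_{t'},X'_{t'})$ and of the sums of $\phi$ in $\Xi$ and $\Xi'$.
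Hence \eqref{poisson} gives $E|\Xi-\Xi'|^2\leq C/\eta^2$, and so $\mathrm{Var}(\Sigma)\leq Cn/\eta$.
Together with \eqref{bias} and $\eta n\geq1$, this proves \eqref{mse}.
\end{proof}

\section{On couplings of Gaussian laws}\label{gauss}

The \emph{reflection coupling} \cite{lindvall} of the Gaussian laws with means $h,h'$ and covariance $2\eta I$ is defined as follows.
Start a Brownian motion with covariance $2I$ per unit time at $h$. The second path is its mirror image in the hyperplane
bisecting $h$ and $h'$ until the two meet, and coincides with it afterwards. Both paths are evaluated at time $\eta$.
Their distance $(\beta_s)_{s\geq0}$ is a real Brownian motion with variance $8$ per unit time, started at $|h-h'|$ and absorbed at $0$.
Estimates of the following kind are standard, compare \cite{eberle}.

\begin{lemma}\label{mirror}
There is an absolute constant $p_0>0$ with the following property. Let $f(y)=1-e^{-\kappa y}$ with $\kappa>0$.
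Let $\beta_0\geq0$ be independent of the driving Brownian motion, with $E[\beta_0]\leq t$. Then:
\begin{enumerate}
\item[(i)] $E[f(\beta_\eta)]\leq f(t)$;
\item[(ii)] if $t\geq\sqrt\eta$, then $E[f(\beta_\eta)]\leq f(t)-4p_0\kappa^2\eta\,e^{-\kappa(t+\sqrt\eta)}$;
\item[(iii)] if $t\leq2\sqrt\eta$, then $P(\beta_\eta=0)\geq p_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A(t):=E[f(\beta_\eta)|\beta_0=t]$. By the reflection principle, $A$ is the convolution of the odd extension of $f$ with the centered
Gaussian density $k$ of variance $8\eta$. So $A$ is non-decreasing and, for $t\geq0$,
$$
A''(t)=\int_0^\infty\big(k(t-y)-k(t+y)\big)f''(y)\,dy\leq0.
$$
By Jensen's inequality, it suffices to prove (i) and (ii) for $\beta_0=t$. It\^o's formula gives
$$
A(t)=f(t)-4\kappa^2E\Big[\int_0^\eta e^{-\kappa\beta_s}1_{\{\beta_s>0\}}\,ds\Big],
$$
which proves (i). For (ii), restrict the expectation to the event $\{\sup_{s\leq\eta}|\beta_s-t|<\sqrt\eta\}$.
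By scaling, its probability is a positive absolute constant. In (iii), $\beta_0\leq4\sqrt\eta$ with probability at least $1/2$.
From such a point, the probability of absorption by time $\eta$ is bounded below by an absolute constant, again by scaling.
\end{proof}

The last lemma couples two Gaussian mixtures together with their labels. The labels differ with a probability of first order
in the shifts, but the points differ only with a probability of second order. The cancellation behind \eqref{position} is the one
that underlies the Gaussian convolution inequalities of \cite{paulin}.

\begin{lemma}\label{mixture}
Let $b_s,b_s'\in\mathbb{R}^d$, $s\in\mathcal{N}$, satisfy $\sum_sb_s=\sum_sb_s'=0$, and put $\omega_s:=|b_s|+|b_s'|$.
There are pairs $(S,Y)$, $(S',Y')$, whose joint law depends measurably on the shifts, with the following properties.
Both $S$ and $S'$ are uniform on $\mathcal{N}$. The vector $Y-b_S$ is standard Gaussian and independent of $S$, and
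$Y'-b'_{S'}$ is standard Gaussian and independent of $S'$. For every $s$,
\begin{equation}\label{index}
P(S=s,\,S'\neq s)=P(S'=s,\,S\neq s)\leq|b_s-b_s'|/N.
\end{equation}
Finally, with $C$ depending only on $d$,
\begin{equation}\label{position}
E\big[(1+|Y|^2+|Y'|^2)1_{\{Y\neq Y'\}}\big]\leq\frac CN\sum_{s=1}^N\min\big\{\omega_s^2,\ |b_s-b_s'|(\omega_s+\omega_s^2)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. The required joint densities are $\pi(s,y):=\varphi(y-b_s)/N$ and
$\pi'(s,y):=\varphi(y-b_s')/N$. Put $\varrho(s,y):=(\pi(s,y)-\pi'(s,y))_+$ and $\varrho'(s,y):=(\pi'(s,y)-\pi(s,y))_+$.
These have the same total mass $\delta$. Omitting the argument $s$ will mean summing over it.

With probability $1-\delta$, draw $(S,Y)=(S',Y')$ from the normalized density $\min\{\pi(s,y),\pi'(s,y)\}$.
With probability $\delta$, first draw $(Y,Y')$ from the standard maximal coupling of $\varrho(y)/\delta$ and $\varrho'(y)/\delta$.
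Then draw $S$ from $\varrho(\cdot,Y)/\varrho(Y)$ and, independently, $S'$ from $\varrho'(\cdot,Y')/\varrho'(Y')$.
This construction is measurable and has the right marginals.

The two probabilities in \eqref{index} are equal because $S$ and $S'$ have the same law. They are at most
$\int\varrho(s,y)\,dy\leq|b_s-b_s'|/N$.

We have $\varrho(y)-\varrho'(y)=\pi(y)-\pi'(y)$. On $\{Y\neq Y'\}$, the sub-probability densities of $Y$ and $Y'$ are therefore the
positive and negative parts of $\pi(y)-\pi'(y)$. So the left side of \eqref{position} is at most $\|\pi-\pi'\|_*$, where
$\|\psi\|_*:=\int(1+|y|^2)|\psi(y)|\,dy$. Put
$$
\mathcal{R}_b(y):=\varphi(y-b)-\varphi(y)+\langle b,\nabla\varphi(y)\rangle.
$$
Since both families of shifts are centered,
$$
\pi(y)-\pi'(y)=\frac1N\sum_{s=1}^N\big(\mathcal{R}_{b_s}(y)-\mathcal{R}_{b_s'}(y)\big).
$$
The gradient $\nabla_b\mathcal{R}_b=\nabla\varphi-\nabla\varphi(\cdot-b)$ has norm at most $C(|b|+|b|^2)$.
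This follows from the mean value theorem for $|b|\leq1$ and from the triangle inequality for $|b|>1$. Integrating along a segment gives
$$
\|\mathcal{R}_{b_s}-\mathcal{R}_{b_s'}\|_*\leq C|b_s-b_s'|(\omega_s+\omega_s^2).
$$
As $\mathcal{R}_0=0$, the same argument gives $\|\mathcal{R}_b\|_*\leq C|b|^2$ for $|b|\leq1$. For $|b|>1$ this bound follows from the triangle inequality.
Hence $\|\mathcal{R}_{b_s}-\mathcal{R}_{b_s'}\|_*\leq C\omega_s^2$ as well, and \eqref{position} follows.
\end{proof}

\end{document}
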